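\documentclass[11pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage[pdfborder={0 0 0}]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cMf}{\cM_{\mathrm{fin}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dr}{\mathsf{b}}
\newcommand{\qv}{\mathsf{v}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\tZ}{\widetilde{Z}}
\newcommand{\step}[1]{\smallskip\noindent\emph{Step #1.}}

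\begin{document}
\title[Martingale Schr\"odinger Bridges in the Rough Bergomi Model]{Existence of Martingale Schr\"odinger Bridges in the Rough Bergomi Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The martingale Schr\"odinger bridge is the martingale measure of least relative entropy among those calibrated to a given smile. Its theory presupposes that this entropy is finite. We determine exactly when that is the case for a single maturity in the rough Bergomi model, with any Hurst index $H\in(0,1/2)$ and any correlation in $(-1,1)$. Apart from the forward price and a logarithmic tail condition, the requirement is that the density of the log-price be a mixture $\sum p_if_i$ with $\sum p_i\log^2\|\sqrt{f_i}\|_{2H}<\infty$, where $\|\cdot\|_{2H}$ is the fractional Sobolev norm of order~$2H$. This reveals a transition at $H=1/4$. Above it, the class of admissible smiles does not depend on~$H$ and is described by lower Riemann sums. At and below it, the class grows strictly as $H$ decreases, and the stock can be made to avoid a dense open set at maturity.
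\end{abstract}
\maketitle

\section{Introduction and Main Results}

The martingale Schr\"odinger bridge of Henry-Labord\`ere~\cite{HL} calibrates a stochastic volatility model to option prices by a change of measure. Among all martingale measures that reproduce the smile, it selects the one with least entropy relative to the model. This alters the drift of the volatility and preserves all almost sure properties of its paths. A discrete-time version underlies Guyon's joint calibration to S\&P\,500 and VIX smiles~\cite{Guyon}.

The construction is meaningful only if some calibrated martingale measure has finite entropy. In continuous time this is a hypothesis in \cite[Theorem~3.1]{HL} and in~\cite{Zitridis}. In discrete time it is the starting point of the duality theory of Nutz, Wiesel and Zhao~\cite{NWZ}, continued in~\cite{NW}; see also~\cite{BBBL}. The problem of characterizing the hypothesis is raised in~\cite{NWZ}, where a description in terms of trading strategies is sought for a two-period market. The present paper gives an explicit answer, in terms of the smile, for the rough Bergomi model~\cite{BFG}.

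Continuous time brings a specific obstacle. The martingale condition forbids a drift in the stock, and absolute continuity forbids prescribing its volatility. The terminal law can be influenced only indirectly, through the drift of the volatility. Dolinsky and Neufeld~\cite{DN} showed that in many stochastic and rough volatility models this suffices to approximate any continuous positive martingale in law. Approximation does not tell whether a given smile is attained, or at what entropy. We shall see that the answer depends on the fine regularity of the risk-neutral density.

Fix $T>0$ and let $P$ be the law of a planar Brownian motion $(W,W^\perp)$ on $[0,T]$, with its augmented filtration $(\cF_t)$. Let
\[
H\in(0,1/2),\qquad \rho\in(-1,1),\qquad \bar\rho=\sqrt{1-\rho^2},\qquad \eta>0,
\]
and let $\bar\sigma:[0,T]\to(0,\infty)$ be H\"older continuous. With $Z=\rho W+\bar\rho W^\perp$ and $K(t)=\eta t^{H-1/2}$, the stock price is $S=e^X$, where
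\begin{equation}\label{eq:model}
X_t=\int_0^t\sigma_u\,dW_u-\frac12\int_0^t\sigma_u^2\,du,\qquad
\sigma_t=\bar\sigma(t)\exp\Big(\int_0^tK(t-u)\,dZ_u\Big).
\end{equation}
A smile at maturity $T$ is a probability measure $\nu$ on $(0,\infty)$ with mean one. Writing $\cH(Q|P)$ for the relative entropy, we set
\begin{align*}
\cM(\nu)&=\{Q\ll P:\ S\text{ is a $Q$-martingale and $S_T$ has law $\nu$ under }Q\},\\
\cMf(\nu)&=\{Q\in\cM(\nu):\ \cH(Q|P)<\infty\}.
\end{align*}
A measure $Q\ll P$ belongs to $\cM(\nu)$ if and only if $W$ is an $(\cF_t)$-Brownian motion and $S_T$ has law~$\nu$ under $Q$, because a positive local martingale with constant mean is a martingale. Thus $\cM(\nu)$ is convex and closed in variation. By~\cite{Csiszar}, as soon as $\cMf(\nu)\neq\emptyset$, the entropy has a unique minimizer in $\cM(\nu)$, the martingale Schr\"odinger bridge.

For $0<s<1$, the fractional Sobolev norm is given by
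\[
\|g\|_s^2=\int g^2\,dx+[g]_s^2,\qquad [g]_s^2=\iint\frac{|g(x)-g(z)|^2}{|x-z|^{1+2s}}\,dx\,dz.
\]
We denote by $\cC_s$ the set of probability densities on $\R$ that are countable mixtures $f=\sum_ip_if_i$ of probability densities with
\begin{equation}\label{eq:class}
\sum_ip_i\log^2\|\sqrt{f_i}\|_s<\infty .
\end{equation}

\begin{theorem}\label{th:main}
Consider the model~\eqref{eq:model} with $0<H<1/2$ and $|\rho|<1$, and let $\nu$ be a probability measure on $(0,\infty)$ with mean one. The following are equivalent:
\begin{enumerate}[(i)]
\item $\cMf(\nu)\neq\emptyset$;
\item the image of $\nu$ under the logarithm has a density $f\in\cC_{2H}$ with
\begin{equation}\label{eq:tail}
\int\log^2(1+|x|)\,f(x)\,dx<\infty.
\end{equation}
\end{enumerate}
\end{theorem}

The criterion involves no parameter of the model other than $H$. To describe its dependence on $H$, let
\[
\cL_k(f)=2^{-k}\sum_{j\in\mathbb Z}\ \operatorname*{ess\,inf}_{[j2^{-k},(j+1)2^{-k}]}f
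\]
be the dyadic lower Riemann sums of $f$. For $0<d<1$, let $A_d$ be the compact set obtained from $[0,1]$ by removing the intervals $(j2^{-n},j2^{-n}+2^{-n/d})$ for $0\le j<2^n$ and $n\ge n_d$, where $n_d$ is so large that $A_d$ has positive measure.

\begin{theorem}\label{th:transition}
Let $0<s<1$.
\begin{enumerate}[(i)]
\item If $s>1/2$, a probability density $f$ is in $\cC_s$ if and only if $\sum_kk(1-\cL_k(f))<\infty$.
\item If $s\le1/2$, then $\cC_s$ contains a compactly supported density that vanishes on a dense open set, and $\cC_s\supsetneq\cC_{s'}$ for all $s'\in(s,1)$.
\item The uniform density on $A_d$ is in $\cC_s$ if $d<1-2s$. If $d>1-2s$, it is not, and neither is any mixture with a Gaussian density in which it has positive weight.
\end{enumerate}
\end{theorem}

The classes $\cC_s$ are translation invariant, so these examples can be normalized to have forward price one. With $s=2H$, the transition occurs at $H=1/4$; the empirical values near $0.1$ reported in~\cite{GJR} lie below it. A log-price density of bounded variation satisfies $1-\cL_k(f)=O(2^{-k})$, so under~\eqref{eq:tail} it has a bridge for every $H\in(0,1/2)$. On the other hand, by~(iii), there are smiles without a bridge whose density relative to a lognormal law is uniformly as close to one as we please. Nothing similar happens in the classical Schr\"odinger problem with a terminal constraint, whose value is the entropy of the target relative to the reference marginal.

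\begin{remark}
As in~\cite{NWZ}, the result has a meaning in terms of exponential utility. Let $\mathcal V$ be the linear span of the options $g(S_T)-E^\nu[g]$ with $g$ bounded and the gains $S_\vartheta-1$ at stopping times $\vartheta$ up to which $S$ is bounded. A measure $Q\ll P$ is in $\cM(\nu)$ if and only if it annihilates $\mathcal V$. The Gibbs variational formula and the minimax theorem, which applies since the sublevel sets of the entropy are weakly compact in $L^1(P)$, give
\[
\inf_{Q\in\cM(\nu)}\cH(Q|P)=\sup_{V\in\mathcal V}\big(-\log E^P[e^{-V}]\big).
\]
Hence Theorem~\ref{th:main}\,(ii) holds if and only if semistatic trading has a finite certainty equivalent.
\end{remark}

For the necessity in Theorem~\ref{th:main}, we switch off the drift of the volatility at time~$t$, which makes $X_T$ conditionally Gaussian, and differentiate in $t$. Freezing coefficients to obtain regularity of a density goes back to~\cite{FP,DR}. The additional point here is to reach the critical exponent $2H$ for the square root of the density when the drift merely has finite energy.

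Sufficiency is the harder part, and we separate it into a question about laws and a question about clocks. Cox, Hobson and Ob\l\'oj~\cite{CHO} embed a given law by running a diffusion until an independent exponential time. A stock cannot reach that time exactly at maturity with finite entropy, heuristically because the noise of the volatility would have to be cancelled on infinitely many scales. We therefore insert a copy of this noise, with its correlation, into the embedding, together with a drift that leaves the embedded law unchanged. A feedback control then synchronizes the perturbed embedding with calendar time. Its cost is bounded by a square function of the target density, which we estimate by the Sobolev norm. The factor in front of this norm can be reduced by lowering the volatility, at a price quadratic in the log-volatility. This explains the squared logarithm in~\eqref{eq:class}.

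Our results concern one maturity and absolutely continuous measures. We do not address several maturities, the equivalence of the bridge to $P$, or the existence of an optimal portfolio.

Section~\ref{se:nec} proves necessity and Section~\ref{se:suff} proves sufficiency in Theorem~\ref{th:main}. Section~\ref{se:trans} contains the proof of Theorem~\ref{th:transition}. We write $\tau=T-t$ and, in the proof of Theorem~\ref{th:main}, $s=2H$. We fix a smooth nonincreasing function $\phi:[0,\infty]\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty]$. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$. For elementary properties of $\|\cdot\|_s$ we refer to~\cite{DPV}.

\section{Regularity and Necessity}\label{se:nec}

We begin with two analytic lemmas, valid for all $0<s<1$. Note that $f\mapsto\|\sqrt f\|_s^2$ is convex and positively homogeneous, since $(a,b)\mapsto(\sqrt a-\sqrt b)^2$ is.

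\begin{lemma}\label{le:minorant}
A probability density $f$ is in $\cC_s$ if and only if there are $C>0$ and functions $(g_k)_{k\ge1}$ such that
\[
g_k^2\le f,\qquad \|g_k\|_s\le Ce^{Ck},\qquad \sum_kk\Big(1-\int g_k^2\Big)<\infty.
\]
\end{lemma}

\begin{proof}
Given~\eqref{eq:class}, let $g_k^2$ be the sum of those $p_if_i$ with $\|\sqrt{f_i}\|_s\le e^k$. Conversely, let $G_k=\max_{j\le k}|g_j|$, $F_k=(1-2^{-k})G_k^2$ and $G_0=F_0=0$. Then $\|G_k\|_s\le Ce^{Ck}$ and $F_k\uparrow f$. The function $((1-2^{-k})a^2-(1-2^{1-k})b^2)^{1/2}$ is $C2^{k/2}$-Lipschitz on $\{0\le b\le a\}$, so $\|\sqrt{F_k-F_{k-1}}\|_s\le Ce^{Ck}$. The masses $p_k=\int(F_k-F_{k-1})$ satisfy $\sum k^2p_k<\infty$. As $p_k\log^2p_k\le C(k^2p_k+e^{-k})$, the densities $(F_k-F_{k-1})/p_k$ satisfy~\eqref{eq:class}.
\end{proof}

\begin{lemma}\label{le:root}
Let $M\ge1$, $F_{-1}=0$, and for $j\ge0$ let $F_j\in C^2(\R)$ and $e_j\in L^2(\R)$ be nonnegative, with $\sum_j4^{js}\|e_j\|_{L^2}^2<\infty$. Suppose that for $i=0,1,2$ and $|z-x|\le2^{-j}$,
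\begin{equation}\label{eq:incr}
2^{-ij}\big|F_j^{(i)}(z)-F_{j-1}^{(i)}(z)\big|\le\sqrt{F_{j-1}(z)}\,e_j(x)+e_j(x)^2,
\end{equation}
and that
\begin{equation}\label{eq:logconv}
(F_j')^2\le F_j\,(F_j''+M^24^jF_j).
\end{equation}
Then $\sqrt{F_j}$ converges in $L^2$ to a function $U$ with $\|U\|_s^2\le CM^2\sum_j4^{js}\|e_j\|_{L^2}^2$.
\end{lemma}

\begin{proof}
Put $U_j=\sqrt{F_j}$. From~\eqref{eq:incr} we get $|U_j-U_{j-1}|(z)\le2e_j(x)$, which gives the convergence and the bound on $\|U\|_{L^2}$. Fix $\kappa\in(s,1)$ and set $E_j=\sum_{i\le j}2^{-\kappa(j-i)}e_i$. We claim that
\begin{equation}\label{eq:grad}
|U_j'(z)|\le CM2^jE_j(x)\qquad\text{if }|z-x|\le2^{-j}\text{ and }U_j(z)>E_j(x).
\end{equation}
Evaluate all $U_i,F_i$ at $z$ and let $b_i=2^{\kappa(j-i)}E_j(x)\ge e_i(x)$ for $0\le i\le j$. Then $U_i\le U_j+Cb_i$ and $b_j<U_j\le Cb_0$, so we can choose $i$ with $b_i\asymp U_j$. For $l\le i$ we have $U_{l-1}\le Cb_l$, hence
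\[
|F_i''|\le C\sum_{l\le i}4^lb_l^2\le C4^ib_i^2 .
\]
By~\eqref{eq:logconv}, $|F_i'|\le CM2^ib_i^2\le CM2^ib_iU_j$. For $i<l\le j$, both $U_{l-1}$ and $b_l$ are at most $CU_j$, so $|F_l'-F_{l-1}'|\le C2^lb_lU_j$. Summing yields $|F_j'|\le CM2^jb_jU_j$, which is~\eqref{eq:grad}.

By~\eqref{eq:grad}, $\max(U_j,E_j(x))$ is $CM2^jE_j(x)$-Lipschitz within distance $2^{-j}$ of $x$. Hence, for $|u|\le2^{-j}$,
\[
\|U(\cdot+u)-U\|_{L^2}\le CM\|E_j\|_{L^2}+4\sum_{i>j}\|e_i\|_{L^2}.
\]
Multiply by $2^{js}$ and take $\ell^2$-norms. As $0<s<\kappa$, Young's convolution inequality gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}, (i)$\Rightarrow$(ii)]
We work under $Q\in\cMf(\nu)$. By Girsanov's theorem under finite entropy~\cite{Follmer}, there are independent $(\cF_t)$-Brownian motions $\tZ,\tZ^\perp$ and a predictable process $\mu$ with
\[
W=\rho\tZ+\bar\rho\tZ^\perp,\qquad Z=\tZ+\int_0^\cdot\mu_t\,dt,\qquad \cE:=\int_0^T\mu_t^2\,dt\in L^1(Q).
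\]
Let $N_u=\log\bar\sigma(u)+\int_0^uK(u-v)\,d\tZ_v$, a continuous Gaussian process. The variable $Y=\|N\|_\infty+\sqrt\cE$ is square integrable and $\log\sigma\le CY$. By It\^o's isometry, $Q(|X_T|>e^{3k},\,\sup\sigma\le e^k)\le Ce^{-k}$. Hence $E[\log^2(1+|X_T|)]<\infty$.

\step{1} We switch off the drift at time $t$. Set
\[
y_t(u)=\int_0^{t\wedge u}K(u-v)\mu_v\,dv,\qquad\sigma^t_u=e^{N_u+y_t(u)},\qquad
\Xi_t=\int_0^T\sigma^t_u\,dW_u-\frac12\int_0^T(\sigma_u^t)^2du .
\]
Then $\Xi_T=X_T$. By the stochastic Fubini theorem \cite[Theorem~IV.65]{Protter}, $\Xi$ has an absolutely continuous version, with
\[
\dot\Xi_t=\mu_t\int_t^TK(u-t)\,\sigma_u^t\,(dW_u-\sigma_u^t\,du).
\]
Let $t<T$. Given $\cF_t\vee\sigma(\tZ)$, the pair $(\Xi_t,\dot\Xi_t)$ is Gaussian. Let $g_t$ be the conditional density of $\Xi_t$; its variance is $\Sigma_t^2=\bar\rho^2\int_t^T(\sigma^t_u)^2du$. Gaussian integration by parts gives, for $\psi\in C_c^\infty(\R)$,
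\begin{equation}\label{eq:ibp}
E\big[\psi'(\Xi_t)\dot\Xi_t\,\big|\,\cF_t\vee\sigma(\tZ)\big]=\mu_t\int\psi\,(\alpha_t\Sigma_t^2g_t''-\beta_t\Sigma_tg_t')\,dz,
\end{equation}
where
\[
\alpha_t=\frac{\bar\rho^2}{\Sigma_t^2}\int_t^TK(u-t)(\sigma_u^t)^2du,\qquad
\beta_t=\frac1{\Sigma_t}\int_t^TK(u-t)\sigma_u^t\,(\rho\,d\tZ_u-\sigma_u^t\,du).
\]

\step{2} We localize. Fix $k\ge1$ and let $M$ denote any constant of the form $Ce^{Ck}$. With $\cE_t^*=\int_0^t(T-v)^s\mu_v^2\,dv$, define
\[
\omega_t=\1_{\{\|N\|_\infty\le k\}}\;\phi\big(|y_t(T)|/k\big)^2\;\phi\big(\cE_t^*/k^2\big).
\]
This weight is $\cF_t\vee\sigma(\tZ)$-measurable, $\omega_T=1$ on $\{Y\le ck\}$, and for a.e.\ $t$,
\[
|\dot\omega_t|\le C\big(\sqrt{\omega_t}\,|\mu_t|\tau^{H-1/2}+\mu_t^2\tau^s\big)\1_{\{\omega_t>0\}}.
\]
The integral $\int_0^\infty(K(v)-K(v+\tau))^2(v+\tau)^{-s}dv$ is finite and independent of $\tau$. By the Cauchy--Schwarz inequality, $|y_t(u)-y_t(T)|^2\le C\cE_t^*$ for $u\ge t$. On $\{\omega_t>0\}$ we thus have $1/M\le\sigma_u^t\le M$ for all $u\ge t$, hence $1/M\le\Sigma_t/\sqrt\tau\le M$ and $\alpha_t\le M\tau^{H-1/2}$. On the same event, $\sigma^t$ may be replaced by $\sigma^t\wedge M$ in the integral defining $\beta_t$. Therefore
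\begin{equation}\label{eq:beta}
E[\beta_t^2\1_{\{\omega_t>0\}}|\cF_t]\le M\tau^{s-1}.
\end{equation}

\step{3} Let $F(t,z)=E[\omega_tg_t(z)]$. Differentiating $\omega_t\psi(\Xi_t)$ and using~\eqref{eq:ibp},
\[
\partial_tF=E\big[\dot\omega_tg_t+\omega_t\mu_t(\alpha_t\Sigma_t^2g_t''-\beta_t\Sigma_tg_t')\big].
\]
Put $\hat g_t=(1+\Sigma_t^2(g_t'/g_t)^2)^4g_t$, so that $\Sigma_t^i|g_t^{(i)}|\le C\sqrt{g_t\hat g_t}\le C\hat g_t$ for $i\le4$. The Cauchy--Schwarz inequality yields, for $i=0,1,2$,
\begin{equation}\label{eq:dtF}
\tau^{i/2}|\partial_z^i\partial_tF|\le\sqrt{FG/\tau}+G,\qquad G(t,z):=M\,E\big[\mu_t^2(\tau^s+\tau\beta_t^2)\hat g_t(z)\1_{\{\omega_t>0\}}\big].
\end{equation}
Let $t_j=T(1-4^{-j})$, $F_j=F(t_j,\cdot)$ and
\[
e_0(x)^2=M\sup_{|z-x|\le1}E[\omega_0\hat g_0(z)],\qquad e_j(x)^2=C\int_{t_{j-1}}^{t_j}\sup_{|z-x|\le2^{-j}}G(t,z)\,dt.
\]
The case $i=0$ of~\eqref{eq:dtF} shows that $\sqrt{F(t,z)}\le\sqrt{F_{j-1}(z)}+e_j(x)$ for $t\in[t_{j-1},t_j]$ and $|z-x|\le 2^{-j}$, if $C$ is large. Inserting this in~\eqref{eq:dtF} gives~\eqref{eq:incr}. The identity $(g_t')^2/g_t=g_t''+g_t/\Sigma_t^2$ and the Cauchy--Schwarz inequality give~\eqref{eq:logconv}. Finally, $\int\sup_{|z-x|\le2^{-j}}\hat g_t(z)\,dx\le M$ on $\{\omega_t>0\}$ for $t\le t_j$, so that~\eqref{eq:beta} implies
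\[
\sum_j4^{js}\|e_j\|_{L^2}^2\le M(1+E[\cE]).
\]

\step{4} By Lemma~\ref{le:root}, $\sqrt{F_j}$ converges in $L^2$ to a function $U_k$ with $\|U_k\|_s\le Ce^{Ck}$. Since $\omega$ and $\Xi$ are continuous at $T$, $U_k^2$ is the density of $X_T$ under the measure $\omega_T\cdot Q\le Q$. Its mass is at least $Q(Y\le ck)$. Thus $X_T$ has a density $f\ge U_k^2$, and as $E[Y^2]<\infty$, Lemma~\ref{le:minorant} shows that $f\in\cC_s$.
\end{proof}

\section{Controls and Sufficiency}\label{se:suff}

\subsection{Reduction to a Control Problem}

Fix $\alpha\in(1/2-H,1/2)$. Let $Z^0$ be a Brownian motion conditioned on an event of positive probability on which its $\alpha$-H\"older norm is bounded. Its law has finite entropy, so by~\cite{Follmer}, $Z^0=\tZ+\int_0^\cdot\mu_t\,dt$ with a Brownian motion $\tZ$ and $E\int_0^T\mu_t^2dt<\infty$. In this section $(\cF_t)$ is generated by $Z^0$, an independent Brownian motion $\tZ^\perp$, and independent randomization at time zero. We set $W=\rho\tZ+\bar\rho\tZ^\perp$ and, for $t\le u$,
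\[
N_t(u)=\log\bar\sigma(u)+\int_0^tK(u-v)\,dZ^0_v,\qquad N_t=N_t(t).
\]
As a function of $u$, the integral is a multiple of the fractional derivative of order $1/2-H$ of the stopped path $Z^0_{\cdot\wedge t}$. Fractional differentiation lowers the H\"older exponent by its order \cite[\S13]{SKM}. Thus there are deterministic constants $C$ and $\gamma\in(0,H]$ with
\begin{equation}\label{eq:N}
|N_t|\le C,\qquad |N_t(u)-N_t|\le C(u-t)^\gamma .
\end{equation}

A \emph{control} is an adapted, absolutely continuous process $y$ with $y_0=0$. It produces the price $S=e^X$ defined as in~\eqref{eq:model} with volatility $\sigma=e^{N+y}$, and its \emph{cost} is $E\int_0^T\tau^{1-s}\dot y_t^2\,dt$.

\begin{lemma}\label{le:control}
Let $\nu$ have mean one. If there is a sequence of controls with bounded costs whose laws of $S_T$ converge weakly to $\nu$, then $\cMf(\nu)\neq\emptyset$.
\end{lemma}

\begin{proof}
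Given a control $y$, Abel's equation $K*\upsilon=y$ has the adapted solution $\upsilon_t=c\int_0^t(t-v)^{-H-1/2}\dot y_v\,dv$. The kernel $(\tau'-\tau)^{-H-1/2}(\tau')^{H-1/2}\1_{\{\tau<\tau'\}}$ is homogeneous of degree $-1$, and $\int_1^\infty(v-1)^{-H-1/2}v^{H-1}dv<\infty$. By \cite[Theorem~319]{HLP},
\[
\int_0^T\upsilon_t^2\,dt\le C\int_0^T\tau^{1-s}\dot y_t^2\,dt .
\]
Set $Z=Z^0+\int_0^\cdot\upsilon_t\,dt$ and $W^\perp=(Z-\rho W)/\bar\rho$. Then $(W,W^\perp)$ is a planar Brownian motion plus the drift $(0,(\mu+\upsilon)/\bar\rho)$. By \cite[Proposition~1]{Lehec}, its law $Q$ satisfies $\cH(Q|P)\le(2\bar\rho^2)^{-1}E\int_0^T(\mu+\upsilon)^2dt$. The volatility~\eqref{eq:model} computed from $Z$ is $e^{N+y}$, and $W$ is a Brownian motion in the canonical filtration under~$Q$.

The given controls thus yield measures with bounded entropy. Their densities are uniformly integrable, so a subsequence converges setwise. The limit has finite entropy, keeps $W$ a Brownian motion and gives $S_T$ the law $\nu$.
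\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

The control has two phases. In the first, the log-price is moved to a prescribed random point $\mathsf x$, where it arrives with a volatility of prescribed order $\eps$. We measure the accuracy of the latter by
\[
\Phi(v)=1+v^2+e^{2v}.
\]

\begin{proposition}\label{pr:travel}
Let $\Pi$ be a probability measure on a Polish space of labels. Let $\mathsf x\in\R$ and $\eps\in(0,1]$ be measurable functions of the label such that $\mathsf x$ has an atomless law and
\[
\int e^{\mathsf x}\,d\Pi=1,\qquad\int\big(\log^2(2+|\mathsf x|)+\log^2\eps\big)\,d\Pi<\infty.
\]
There are a stopping time $t_1\le T/2$, a control on $[0,t_1]$ and an $\cF_{t_1}$-measurable label with law $\Pi$ such that $X_{t_1}=\mathsf x$ and $E[\int_0^{t_1}\dot y_t^2\,dt+\Phi(y_{t_1}-\log\eps)]<\infty$.
\end{proposition}

The second phase produces the terminal law. Let $\varphi$ be the probability density proportional to $e^{-1/(1-u^2)}\1_{\{|u|<1\}}$ and $\varphi_\kappa=\kappa^{-1}\varphi(\cdot/\kappa)$. For $M\ge2$, a \emph{target of type $(\bar x,M)$} is a density $h=\tilde h*\varphi_\kappa$, where $\kappa\le1/12$ and $\tilde h$ is a probability density supported in $[1/3,3]$ with mean $\bar x$ and $\|\tilde h^{1/2}\|_s\le M$. By convexity, $\|\sqrt h\|_s\le M$.

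Let $d=\int|z-\bar x|h(z)\,dz$. At least $3/4$ of the mass of $h$ lies within distance $4d$ of~$\bar x$. Considering shifts larger than $8d$, we see that $[\sqrt h]_s^2\ge cd^{-2s}$. Hence, for a suitable constant $c$,
\begin{equation}\label{eq:varrho}
d\ge4\varrho,\qquad\varrho:=cM^{-1/s}.
\end{equation}
Let $h_0=\varphi_\varrho(\cdot-\bar x)$, let $\pi(n)$ be the probability density proportional to $\cosh^{-4}(n+s^{-1}\log M)$, and set
\[
q_0(x,\xi,n)=h_0(x)\,e^{-\xi}\,\pi(n),\qquad \xi>0 .
\]
This density depends on $h$ only through its type.

\begin{proposition}\label{pr:land}
There are constants $B,C$, depending only on the model and the choice of~$Z^0$, with the following property. Let $h$ be a target of type $(\bar x,M)$ and let $j\in\mathbb Z$. Suppose that a control is given up to a stopping time $t_1\le T/2$, that $\xi_0,n_0$ are $\cF_{t_1}$-measurable, and that $(e^{-j}S_{t_1},\xi_0,n_0)$ has density $q_0$ conditionally on an event $\Omega_0\in\cF_{t_1}$. Put
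\begin{equation}\label{eq:eps}
\eps=\big(\varrho(\xi_0\wedge1)/4\big)^{1+B}\,\big(e^{-Bn_0}\wedge1\big).
\end{equation}
Then the control can be continued on $\Omega_0$ so that $e^{-j}S_T$ has conditional density $h$ and
\[
E\Big[\int_{t_1}^T\tau^{1-s}\dot y_t^2\,dt\,\Big|\,\Omega_0\Big]\le C\log^2M+C\,E\Big[\Phi(y_{t_1}-\log\eps)+\int_0^T\mu_t^2\,dt\,\Big|\,\Omega_0\Big].
\]
\end{proposition}

Both propositions are proved below. We first use them to complete the main proof.

\begin{proof}[Proof of Theorem~\ref{th:main}, (ii)$\Rightarrow$(i)]
Start from a mixture as in~\eqref{eq:class}. Split each $f_i$ by a smooth partition of unity $\sum_j\chi(\cdot-j)^2=1$, where $\chi$ is supported in $[-1,1]$. After normalization, the square root of a piece of mass $p$ has norm at most $Cp^{-1/2}\|\sqrt{f_i}\|_s$, and
\[
p\log^2p\le Cp\log^2(2+|j|)+C(2+|j|)^{-2}.
\]
Using~\eqref{eq:tail} and changing variables, we can therefore write $\nu=\sum_ip_i\nu_i$ as follows. The measure $\nu_i$ is the image under $x\mapsto e^{j_i}x$ of a density $\tilde h_i$ supported in $[1/3,3]$, with mean $\bar x_i$ and $\|\tilde h_i^{1/2}\|_s\le M_i$, where $M_i\ge2$ and
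\begin{equation}\label{eq:sum}
\sum_ip_i\big(\log^2M_i+\log^2(2+|j_i|)\big)<\infty .
\end{equation}
Let $\Pi$ be the law of the label $(i,x_0,\xi_0,n_0)$, where $i$ has probability $p_i$ and, given $i$, the other entries have the density $q_0$ associated with $(\bar x_i,M_i)$. Put $\mathsf x=j_i+\log x_0$ and define $\eps$ by~\eqref{eq:eps}. Then $\int e^{\mathsf x}d\Pi=1$ and $\int\log^2\eps\,d\Pi\le C\sum p_i\log^2M_i$, so Proposition~\ref{pr:travel} applies.

On the event that the resulting index is $i$, continue by Proposition~\ref{pr:land} with the target $\tilde h_i*\varphi_\kappa$. By~\eqref{eq:sum}, the total cost is bounded uniformly in $\kappa$. The terminal laws converge to $\nu$ as $\kappa\to0$, and Lemma~\ref{le:control} concludes.
\end{proof}

\subsection{A Feedback Lemma}

Both phases use one feedback, which acts in logarithmic time $r$ and depends on two variables. The first, $L$, compares the variance to be expected at the current volatility with the variance still required. The second, $D$, measures the delay relative to a schedule. Given constants $A,B>0$, define
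\begin{equation}\label{eq:feedback}
\begin{gathered}
\lambda=e^L,\qquad\Lambda=\log_2(1+e^{BD}),\qquad R=L-\log\Lambda,\\
g=(1+\Lambda)(e^R-1)+R,\qquad u=-Ag .
\end{gathered}
\end{equation}
For an It\^o process $Y$ in the time $r$, let $\dr(Y)$ be its drift and $\qv(Y)=d\langle Y\rangle/dr$. We consider It\^o processes $L,D,\Gamma$ on a stochastic interval such that
\begin{equation}\label{eq:dyn}
\dr(L)=u+a(\lambda-1)+\delta_1+\mu_1,\qquad\dr(D)=-a(\lambda-1)+\delta_2+\mu_2,
\end{equation}
where, for a constant $C_0\ge1$,
\begin{enumerate}
\item[(F1)] $1/C_0\le a\le C_0$ and $|\delta_1|+|\delta_2|+\qv(L)+\qv(D)\le C_0(1+\lambda)$;
\item[(F2)] on $\{D\le-C_0\}$, we have $\dr(D)\ge1-C_0\lambda$ and $\qv(D)\le C_0\lambda$;
\item[(F3)] $|\Gamma-D|\le C_0$, $\dr(\Gamma)\le1-\lambda/C_0$ and $\qv(\Gamma)\le C_0\lambda$.
\end{enumerate}
We abbreviate $\fd^2=\delta_1^2+\delta_2^2+\qv(L)+\qv(D)$ and $\bar\mu=|\mu_1|+|\mu_2|$.

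\begin{lemma}\label{le:feedback}
Let $C_0\ge1$, $0<p\le1$ and $p<p'\le2$. There are constants $A,B,c,C$, a compact set $\cK\subset\R^2$ and a function $V=V(L,D,\Gamma)\ge0$, depending only on $C_0,p,p'$, such that for all processes as above,
\begin{equation}\label{eq:lyap}
\dr(V)+pV\le-c\,\big(u^2+(\lambda-1)^2+L^2+D^2\big)+C\bar\mu^2+C\fd^2\1_\cK(L,D).
\end{equation}
Moreover,
\begin{equation}\label{eq:Vbound}
V\le C\big(1+\lambda e^{BD^-}+L^2+D^2+e^{p'D^-}\big),
\end{equation}
and $\lambda+L^2\le C(1+V)$ if $D\ge0$.
\end{lemma}

\begin{proof}
Take $B=4C_0$. Until $A$ is chosen, all constants are independent of it. The first two derivatives of $\Lambda$ and $\log\Lambda$ are bounded, $\Lambda\ge BD$, and
\[
|R|+|e^R-1|\le|g|,\qquad|\lambda-\Lambda|\le(\Lambda\wedge1)|g|,\qquad|\lambda-1|+|L|\le C(|g|+|D|).
\]
The function $V$ will be a combination of three terms.

\step{1} Let $V_1=(1+\Lambda)(e^R-1-R)+R^2/2$, seen as a function of $(R,D)$. Then $\partial_RV_1=g$ and, by convexity, $V_1\le Rg\le g^2$. The derivatives $\partial_DV_1$, $\partial_D^2V_1$ and $\partial_R\partial_DV_1$ are $O(|g|)$, while $\partial_R^2V_1$ and $1+\lambda$ are $O(1+D^++|g|)$. It\^o's formula gives the two estimates
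\begin{align}
\dr(V_1)+V_1&\le-(A-C)g^2+C_1(1+(D^+)^2)+\bar\mu^2,\label{eq:V1g}\\
\dr(V_1)+V_1&\le-(A-C)g^2+C|g|(|D|+\fd+\bar\mu)+C(1+D^++|g|)\fd^2.\label{eq:V1l}
\end{align}

\step{2} Let $V_2=z^2$, where $z=(\Gamma-C_0-1)^+$. If $z>0$, then $z+1\le D\le z+2C_0+1$, hence $4C_0z-|g|\le\lambda\le C(1+z)+|g|$. By (F3),
\begin{equation}\label{eq:V2}
\begin{aligned}
\dr(V_2)+V_2&\le\big(-7z^2+C(1+z)(1+|g|)\big)\1_{\{z>0\}}\\
&\le-(D^+)^2+C(D^2\wedge1)+Cg^2 .
\end{aligned}
\end{equation}

\step{3} Let $d_0\ge C_0$ and put $V_3=e^{-BD}-1+BD$ for $D\ge-d_0$. Continue $V_3$ smoothly to the left so that $(\log V_3)'\le-p'$, with equality for $D\le-d_0-1$. We can do so with bounds on $(\log V_3)'$ and $(\log V_3)''$ that are independent of $d_0$. For $D\le-d_0$, (F2) gives $\dr(V_3)+pV_3\le(p-p'+C\lambda)V_3$. Here $\lambda\le\Lambda(1+|g|)$. Fix $d_0$ so large that $C\Lambda\le(p'-p)/2$. As $\Lambda V_3$ is bounded on this region,
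\begin{equation}\label{eq:V3a}
\dr(V_3)+pV_3\le-cV_3+C|g|\qquad\text{if }D\le-d_0 .
\end{equation}
For $D\ge0$ we have $\Lambda-1\ge BD/2$ and $V_3\le DV_3'$. For $-d_0<D<0$ we have $1-\Lambda\ge(B|D|\wedge1)/2$ and $V_3\le(|D|\wedge B^{-1})|V_3'|$. In both cases, $a(\Lambda-1)V_3'\ge2V_3$. Therefore
\begin{equation}\label{eq:V3b}
\dr(V_3)+pV_3\le-V_3+C(|D|\wedge1)(|g|+|\delta_2|+\bar\mu)+C\qv(D)\qquad\text{if }D>-d_0 .
\end{equation}

\step{4} Let $V=V_1+(C_1+2)V_2+C_2V_3$ and $V_*=g^2+(D^+)^2+V_3\ge c(g^2+D^2)$. Since $V_3\ge c(D^2\wedge1)$, we can fix $C_2$ so large that \eqref{eq:V1g}, \eqref{eq:V2}--\eqref{eq:V3b} and (F1) give
\[
\dr(V)+pV\le-(A-C)g^2-V_*+C_3+C\bar\mu^2 .
\]
The set $\cK=\{V_*\le2C_3\}$ is compact and independent of $A$. On $\cK$, we use~\eqref{eq:V1l} instead of~\eqref{eq:V1g} and obtain from Young's inequality that
\[
\dr(V)+pV\le-(A-C)g^2-V_*/2+C\fd^2+C\bar\mu^2 .
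\]
For $A$ large, these two bounds imply~\eqref{eq:lyap}. The remaining estimates follow from the definition of $V$, using $\Lambda\asymp1+D$ for $D\ge0$ and $\Lambda\asymp e^{BD}$ for $D\le0$.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:travel}}

\step{1} We describe a \emph{move}. Suppose that $X=z$ at a stopping time $t_0\le T/3$. Let $x_-\le z-d_*$ and $x_+\ge z+d_*$ be destinations, where $d_*>0$, and let $\eps_\pm\in(0,1]$ be margins; all of these may be $\cF_{t_0}$-measurable except the constant $d_*$. We construct a control under which $X$ hits $\{x_-,x_+\}$ at a time $t_0'<t_0+T/6$, with
\begin{equation}\label{eq:move}
E\Big[\int_{t_0}^{t_0'}\dot y_t^2\,dt+\Phi(y_{t_0'}-\log\eps_\pm)\,\Big|\,\cF_{t_0}\Big]\le C\big(\Phi(y_{t_0})+k^2\big),\qquad k=\log\frac{2+z-x_-}{\eps_-\eps_+}.
\end{equation}
The sign is that of the point hit. The constant depends on $d_*$, but it is important that the bound does not depend on $x_+$.

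On $[x_-,x_+]$, set $l_\pm=|x-x_\pm|+\eps_\pm$ and
\[
\theta=\big(l_-^{-2}+l_-^{-1}+l_+^{-2}+l_+^{-1}\big)^{-1},\qquad\Gamma_0=\log l_-+\log l_+-2\log(1+l_+).
\]
As $\theta\le l_\pm^2\wedge l_\pm$, the quantity $\theta(|\psi'|^2+|\psi'|+|\psi''|)$ is bounded for $\psi\in\{\log\theta,\Gamma_0\}$. Moreover,
\[
\Gamma_0''-\Gamma_0'=-\frac{1+l_-}{l_-^2}-\frac{l_+^3-l_+^2+l_++1}{l_+^2(1+l_+)^2}\le-\frac1{8\theta}.
\]
In particular $\Gamma_0$ is minimal at an endpoint, and evaluating at the endpoints gives $\Gamma_0(z)-\min\Gamma_0\le Ck$.

Define $r$ by $t_0+T/6-t=(T/6)e^{-r}$ and set
\[
L=2y-r-\log\theta(X),\qquad D=\Gamma=r+\Gamma_0(X)-\min\Gamma_0+C_4,\qquad 2\,dy=u\,dr .
\]
This is a locally Lipschitz equation for $(X,y)$, which we solve until the hitting time, the deadline or an explosion. Since $\sigma^2dt=(T/6)e^{2N}\lambda\theta\,dr$, conditions \eqref{eq:dyn} and (F1)--(F3) hold with $a=1$, $\bar\mu=0$ and a constant $C_0$ that does not depend on $C_4\ge1$. Apply Lemma~\ref{le:feedback} with $(p,p')=(1,2)$, and take $C_4$ so large that $(L,D)$ is never in $\cK$. By localization and Fatou's lemma,
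\[
E\Big[e^rV\big|_{\mathrm{end}}+c\int e^r(u^2+1)\,dr\,\Big|\,\cF_{t_0}\Big]\le V\big|_{r=0}\le C(\Phi(y_{t_0})+k^2),
\]
where the end value is a limit inferior, and we used $c\le\theta(z)\le1+z-x_-$. Hence $r$ stays bounded, $y$ does not explode, and the hitting time precedes the deadline. At that time $\theta\asymp\eps_\pm^2$, so
\[
\Phi(y-\log\eps_\pm)\le C(e^r\lambda+L^2+r^2+1)\le Ce^r(1+V).
\]
Since $\dot y^2dt$ is a constant multiple of $e^ru^2dr$, this proves~\eqref{eq:move}. As $S$ is a bounded martingale during the move, the exit probabilities $p_\pm$ are determined by $p_-e^{x_-}+p_+e^{x_+}=e^z$.

\step{2} Fix $z$ and let $c_\pm=\log^2(2+|x_\pm|)+\log^2\eps_\pm$. We claim that with at most two moves, $k^2$ in~\eqref{eq:move} can be replaced by $p_-c_-+p_+c_+$. We always have $p_-\ge1-e^{-d_*}$. If $x_+\le z+2$, then also $p_+\ge c$ and one move suffices. Otherwise, move first to $\{x_-,x_+-1\}$ with margins $(\eps_-,1)$, for which $k^2\le Cc_-$. If $x_+-1$ is hit, move on to $\{x_-,x_+\}$, for which $k^2\le C(c_-+c_+)$. The second move ends at $x_+$ with conditional probability at least $e^{-1}-e^{-2}$, so it takes place with probability at most $Cp_+$. Applying~\eqref{eq:move} twice proves the claim.

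\step{3} It remains to keep the destinations away from the starting point. For $\kappa>0$ and $\beta\in[0,1]$, let $\Pi_1$ have the $\Pi$-density
\[
\beta\1_{\{\mathsf x\ge\kappa\}}+(1-\beta)\1_{\{\mathsf x\le-\kappa\}}+\1_{\{-\kappa<\mathsf x<0\}}
\]
and let $\Pi_2=\Pi-\Pi_1$. Fix $\kappa$ small. Then both masses are bounded below uniformly in $\beta$, and $\int(e^{\mathsf x}-1)d\Pi_1$ is negative for $\beta=0$ and positive for $\beta=1$. Choosing $\beta$ such that this integral is positive and small, the barycenters $e^{z_i}$ of $e^{\mathsf x}$ under $\Pi_i$ satisfy $-\kappa<z_2<0<z_1<\kappa$. Consequently, $|\mathsf x-z_i|$ is bounded away from zero under $\Pi_i$.

Move from $0$ to $\{z_2,z_1\}$ with unit margins. The probability of reaching $z_i$ is the mass of $\Pi_i$. From $z_i$, use Skorokhod's randomization~\cite{Obloj}: take an independent pair of labels with destinations $x_-<z_i<x_+$, whose law is proportional to $(e^{x_+}-e^{x_-})\,\Pi_i\otimes\Pi_i$. Apply Step~2 to this pair and keep the label of the point that is hit. Its law is the normalization of $\Pi_i$, so the bound of Step~2 has finite expectation. At most three moves are used, whence $t_1\le T/2$.\qed

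\subsection{An Embedding That Contains the Volatility Noise}

Fix a target $h$ of type $(\bar x,M)$, and let $J\subset[1/4,4]$ be the interior of the convex hull of its support. Constants in this subsection do not depend on $h$ or $M$ unless stated otherwise. Define the potentials
\[
w(x)=\int|x-z|\,(h-h_0)(z)\,dz,\qquad w_*(x)=\int|x-z|\,h(z)\,dz-|x-\bar x| .
\]
They coincide outside the support of $h_0$. On that support, $w_*\ge2\varrho$ by~\eqref{eq:varrho}, and $0\le w_*-w\le\varrho$. Hence $w\ge w_*/2>0$ on $J$, $w=0$ off $J$, and $w\ge\varrho$ on the support of $h_0$. Also, $|w'|\le2$ and $w''=2(h-h_0)$.

Following~\cite{CHO}, we use the speed density $m=h/w$ on $J$, and we put $m=\infty$ off $J$. The second primitive of $\varphi$ is $O((1+u)^4\varphi(u))$ as $u\downarrow-1$. Therefore, near the ends of $J$, $m$ is bounded below by a multiple (depending on $h$) of $\operatorname{dist}(\cdot,\partial J)^{-4}$.

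Write $I(x,l)=(x-l,x+l)$ and $m(I)=\int_Im$. For $x\in J$ and $\xi>0$, let $\ell=\ell(x,\xi)<\operatorname{dist}(x,\partial J)$ be the unique solution of
\[
\ell\;m(I(x,\ell))=\xi .
\]
It is the distance that a Brownian motion covers while the additive functional with rate $m$ increases by about $\xi$. We note that
\begin{equation}\label{eq:riccati}
\ell\,|w'(x)|/w(x)\le1+2\xi .
\end{equation}
Otherwise the inequality $(w'/w)'\le2m-(w'/w)^2$ would force $w'/w$ to blow up inside $I(x,\ell)$. With $\bar m=\xi/(2\ell^2)$, we measure the local deviation from a homogeneous situation by
\[
\mathsf e(x,\xi)=1\wedge\Big(\frac\ell\xi\int_{I(x,3\ell)}|m-\bar m|\,dz+\ell+\xi+\ell\,\frac{|w'(x)|}{w(x)}\Big).
\]
The next estimate is where the Sobolev norm enters.

\begin{lemma}\label{le:square}
We have $\int_J\int_0^\infty\ell^{-2-2s}\,\mathsf e^2\,e^{-\xi}w(x)\,d\xi\,dx\le C[\sqrt h]_s^2$.
\end{lemma}

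\begin{proof}
Let $\bar h(x,l)$ be the average of $h$ over $I(x,l)$. Let $o(x,l)$ be the average of $|h/\bar h-1|$ over the same interval, with $o=1$ if $\bar h=0$. By the Cauchy--Schwarz inequality, $\bar ho^2$ is at most a constant times the average of $|\sqrt h(z)-\sqrt h(z')|^2$ over $I(x,l)^2$. Summing over dyadic $l$,
\begin{equation}\label{eq:sq}
\sum_ll^{-2s}\int(\bar ho^2)(x,l)\,dx\le C[\sqrt h]_s^2 .
\end{equation}
We now fix $x\in J$ and omit it from $\bar h$ and $o$.

\step{1} On $I(x,l)$, the function $w(z)-2\int_x^z(z-v)h(v)\,dv+4l^2\bar h(l)$ is concave and nonnegative. It follows that
\begin{equation}\label{eq:conc}
w\ge\tfrac12w(x)-2l^2\bar h(l),\qquad l|w'|\le C\big(w(x)+l^2\bar h(l)\big)\qquad\text{on }I(x,l/2).
\end{equation}
This implies
\begin{equation}\label{eq:mass}
w(x)\int_{\{\ell\le l/8\}}e^{-\xi}\,d\xi\le Cl^2\bar h(l).
\end{equation}
Indeed, either $w(x)\le8l^2\bar h(l)$, or $w\ge w(x)/4$ on $I(x,l/2)$. In the latter case, $\ell\le l/8$ entails $\xi\le Cl^2\bar h(l)/w(x)$.

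\step{2} Since $s<1$, we can fix $c_0\in(0,1/32)$ with $4^{s-1}(1+2c_0)<1$. Call $l$ \emph{good} if $o(l)\le c_0$. A good $l$ is less than $8$ and satisfies $\bar h(l/2)\le(1+2c_0)\bar h(l)$. In addition, the two outer subintervals of $I(x,l)$ of length $l/4$ each carry $h$-mass at least $l\bar h(l)/8$. As $w_*(z)=2\min_\pm\int(v-z)^\pm h(v)\,dv$, we obtain $w\ge cl^2\bar h(l)$ on $I(x,l/2)$. Together with~\eqref{eq:conc},
\begin{equation}\label{eq:good}
w\ge cl^2\bar h(l)\quad\text{and}\quad l|w'|\le Cw\quad\text{on }I(x,l/2),\qquad\text{if $l$ is good.}
\end{equation}

\step{3} Let $l/16<\ell\le l/8$ with $l$ dyadic, and let $j\ge0$ be minimal such that $2^jl$ is not good. We claim that
\begin{equation}\label{eq:claim}
\mathsf e\le C(o(l)+2^{-j}),\qquad\bar h(l)\le C(1+2c_0)^j(\bar ho^2)(2^jl).
\end{equation}
The second bound follows by iterating the inequality for good radii. The first is trivial if $j=0$. If $j\ge1$, apply~\eqref{eq:good} to $2^{j-1}l$. We get $w=w(x)\exp(O(2^{-j}))$ on $I(x,l/2)\supset I(x,3\ell)$, and both $\ell$ and $\ell|w'(x)|/w(x)$ are $O(2^{-j})$. As $l$ is good, $\xi\asymp l^2\bar h(l)/w(x)$. This is $O(2^{-j})$ by~\eqref{eq:good}, because $\bar h(l)\le2^{j}\bar h(2^{j-1}l)$. Comparing $m$ with the constant $\bar h(l)/w(x)$ then bounds the first term of $\mathsf e$ by $C(o(l)+2^{-j})$, and~\eqref{eq:claim} follows.

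By~\eqref{eq:mass} and~\eqref{eq:claim}, the $\xi$-integral in the lemma is at most
\[
C\sum_l\sum_{j\ge0}l^{-2s}4^{-j}(1+2c_0)^j(\bar ho^2)(2^jl)\le C\sum_ll^{-2s}(\bar ho^2)(l),
\]
and we conclude by~\eqref{eq:sq}.
\end{proof}

Next, we replace $\ell^2$ by a smooth function whose drift under
\[
\cG_0=\tfrac12\partial_x^2-m(x)\partial_\xi
\]
is controlled without any pointwise bound on $m$. Let $k(v)=\frac13((1-v)^+)^3$ and
\[
\Psi(x,l)=l\int k(|z-x|/l)\,m(z)\,dz,\qquad 0<l<\operatorname{dist}(x,\partial J).
\]
This function is smooth, and since $k'(0)=-1$,
\begin{equation}\label{eq:Psi}
\Psi_{xx}+2m(x)=l^{-1}\int k''(|z-x|/l)\,m(z)\,dz .
\end{equation}

\begin{lemma}\label{le:scale}
There are smooth functions $\theta\asymp\ell^2$ and $\zeta\asymp\xi$ on $J\times(0,\infty)$ such that for $\psi\in\{\log\theta,\log\zeta\}$,
\[
|\ell\psi_x|+|\xi\psi_\xi|+|\ell\xi\psi_{x\xi}|+|\xi^2\psi_{\xi\xi}|+|\theta\cG_0\psi|\le C,
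\]
and for $\psi=\log\theta$,
\begin{equation}\label{eq:flat}
|\ell\psi_x|+|\xi\psi_\xi-1|+|\ell\xi\psi_{x\xi}|+|\theta\cG_0\psi+1|\le C\mathsf e .
\end{equation}
\end{lemma}

\begin{proof}
For $\zeta>0$, set
\[
\tilde\ell(x,\zeta)=\frac12\int_0^\infty\!\!\int\varphi_{l/2}(x-z)\,\phi\big(l\,m(I(z,l))/\zeta\big)\,dz\,dl .
\]
With $\ell=\ell(x,\zeta)$, the inner integral equals $1$ for $l\le2\ell/3$ and $0$ for $l\ge2\ell$. Hence $\ell/3\le\tilde\ell\le\ell$. The function $\tilde\ell$ is smooth and nondecreasing in $\zeta$, and $|\partial_x^i(\zeta\partial_\zeta)^j\tilde\ell|\le C\ell^{1-i}$ for $i+j\le2$.

Let $F(x,\zeta)=\zeta+\Psi(x,\tilde\ell(x,\zeta))$. Then $\zeta\le F\le4\zeta/3$ and $F_\zeta\ge1$. For $i\le2$, the derivatives of $\Psi$ of order $i$ are bounded by $Cl^{1-i}m(I(x,l))$, provided that $\Psi_{xx}$ is replaced by~\eqref{eq:Psi}. Therefore the quantities
\begin{equation}\label{eq:list}
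F/\zeta,\quad F_\zeta,\quad\zeta F_{\zeta\zeta},\quad\ell F_x/\zeta,\quad\ell F_{x\zeta},\quad\ell^2(F_{xx}+2m)/\zeta
\end{equation}
are bounded. Define $\zeta(x,\xi)$ by $F(x,\zeta)=\xi$, and let $\theta=c_*\tilde\ell(x,\zeta(x,\xi))^2$. Note that $\frac34\ell(x,\xi)\le\ell(x,\zeta)\le\ell(x,\xi)$. Implicit differentiation gives
\[
\cG_0\zeta=-\frac{(F_{xx}+2m)+2F_{x\zeta}\zeta_x+F_{\zeta\zeta}\zeta_x^2}{2F_\zeta}.
\]
Thus every quantity in the lemma is a smooth function of~\eqref{eq:list} and of the normalized derivatives of $\tilde\ell$, and these range over a fixed compact set. This proves the first bound.

If $m$ is constant on $\R$, scaling shows that $\theta=\xi/m$ for a universal choice of $c_*$, and the left-hand side of~\eqref{eq:flat} vanishes. In general, replace $m$ by the constant $\bar m$, keeping $x$ and $\zeta$ fixed. Since $\phi$ is smooth and only the values of $m$ on $I(x,3\ell(x,\xi))$ enter, the normalized derivatives of $\tilde\ell$ change by $O(\mathsf e)$. The same holds for~\eqref{eq:list}: first replace $m$ in $\Psi$ at fixed radius, then adjust the radius in the explicit formula for constant $m$. This proves~\eqref{eq:flat}.
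\end{proof}

We now define a diffusion $(x,\xi,n)$ on $J\times(0,\infty)\times\R$. The coordinate $x$ will be the price, run in the clock $t'$ of its quadratic variation. The coordinate $n$ is a forecast of the terminal log-volatility, so that $\hat\tau$ below is a forecast of the remaining calendar time. For a small constant $\delta\in(0,1/2)$, put
\[
\hat\tau=\theta x^{-2}e^{-2n},\qquad\varpi=\hat\tau^H\phi(\hat\tau/\delta)\phi(\xi),\qquad\varpi_*=\hat\tau^H\1_{\{\hat\tau\le2\delta,\ \xi\le2\}} .
\]
Let $q=w(x)e^{-\xi}\pi(n)$ and $\eta_1=2\eta/(H+1/2)$. For $i\in\{\xi,n\}$, define
\[
a_\xi=\frac{\eta_1\xi\varpi}{\sqrt\theta},\qquad a_n=\frac{\eta\varpi}{\sqrt\theta},\qquad
b_i=\frac1q\Big(\rho\,\partial_x(a_iq)+\frac12\sum_{j\in\{\xi,n\}}\partial_j(a_ia_jq)\Big).
\]
With Brownian motions $\beta,\beta'$ of correlation $\rho$, let $(x,\xi,n)$ solve
\begin{equation}\label{eq:ideal}
dx=d\beta,\qquad d\xi=(b_\xi-m)\,dt'+a_\xi\,d\beta',\qquad dn=b_n\,dt'+a_n\,d\beta'
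\end{equation}
with initial density $q_0$, up to the time $\cT$ at which it leaves all compact subsets of the state space. The coefficients are smooth. The drift is chosen so that the generator $\cG$ satisfies
\begin{equation}\label{eq:adjoint}
\cG^*q=\cG_0^*q=-q_0 .
\end{equation}
By Lemma~\ref{le:scale}, \eqref{eq:riccati} and $|\pi'|\le4\pi$,
\begin{equation}\label{eq:bbound}
\theta|b_\xi|/\xi+\theta|b_n|\le C\varpi_*(\mathsf e+\varpi_*).
\end{equation}
Introduce the clock $d\varsigma=dt'/\theta$, and let $\hat\beta,\hat\beta'$ be the Brownian motions obtained by rescaling $\beta,\beta'$ to it. In this clock, $\log\zeta$ has bounded coefficients, and
\begin{equation}\label{eq:intrinsic}
\begin{aligned}
d\log(\theta/x^2)&=\big(-1+O(\mathsf e+\varpi_*^2)\big)\,d\varsigma+O(\mathsf e)\,d\hat\beta+\big(\eta_1\varpi+O(\mathsf e)\big)\,d\hat\beta',\\
dn&=O(\mathsf e+\varpi_*^2)\,d\varsigma+\eta\varpi\,d\hat\beta' .
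\end{aligned}
\end{equation}

\begin{lemma}\label{le:ideal}
If $\delta$ is small enough, independently of $h$, the following hold.
\begin{enumerate}[(i)]
\item There is a smooth function $\ell_*\asymp\ell$ such that, in the clock $\varsigma$, the processes $\log\ell_*$ and $\log\ell_*-n$ have drift at most $-c$ and bounded diffusion coefficients.
\item $E\int_0^\cT\psi(x,\xi,n)\,dt'\le\int\psi q$ for all measurable $\psi\ge0$.
\item $\cT<\infty$ and $\varsigma(\cT)=\infty$ a.s., and $x_\cT$ has density $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\ell_*$ solve $\Psi(x,\ell_*)=\xi$. It exists by the blow-up of $m$ at $\partial J$, and it is smooth because $l\Psi_l\ge\Psi$. As $\frac l{24}m(I(x,l/2))\le\Psi\le\frac l3m(I(x,l))$, we have $\ell\le\ell_*\le24\ell$. Writing $v=|z-x|/\ell_*$, we have $\Psi_l=\int(k-vk')m\,dz$, where $|k'|/3\le k-vk'\le k''$. In particular $|\Psi_x|\le3\Psi_l$, so $d\langle\ell_*\rangle/dt'$ is bounded.

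Apply It\^o's formula to $\Psi(x,\ell_*)=\xi$. By~\eqref{eq:Psi}, the terms $m(x)$ cancel, and the drift of $\ell_*$ in the clock $t'$ is
\[
\frac1{\Psi_l}\Big(b_\xi-\frac1{2\ell_*}\int k''(v)\,\Sigma(z)\,m(z)\,dz\Big),
\]
where $\Sigma(z)$ is the instantaneous variance of $\operatorname{sign}(z-x)\,dx+v\,d\ell_*$. If $d\langle\ell_*\rangle/dt'\le1/4$, then $\Sigma(z)\ge1/4$ for $v\le1$. If not, the It\^o correction in $\log\ell_*$ is at most $-1/(8\ell_*^2)$. In either case, \eqref{eq:bbound} shows that the drift of $\log\ell_*$ is at most $-1/(8\ell_*^2)+C\delta^H/\theta$. Since $|b_n|\le C\delta^H/\theta$, the claim follows.

(ii) Let $O$ be a smooth, relatively compact subdomain and $0\le\psi\in C_c^\infty(O)$. For $\kappa>0$, the operator $\cG^\kappa=\cG+\kappa q^{-1}\operatorname{div}(q\nabla\,\cdot)$ is uniformly elliptic on $O$, and its adjoint still maps $q$ to $-q_0$. Let $v\ge0$ solve $\cG^\kappa v=-\psi$ with $v=0$ on $\partial O$. Its outer conormal derivative is nonpositive, so Green's formula gives $\int_Ovq_0\le\int\psi q$. The left-hand side is the expected integral of $\psi$ until the $\cG^\kappa$-diffusion leaves $O$. As $\kappa\to0$, these diffusions converge to~\eqref{eq:ideal} while in a neighborhood of $\overline O$. We conclude by lower semicontinuity of the exit time, Fatou's lemma and exhaustion.

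(iii) By (ii), $E[\cT]\le\int w<\infty$. For smooth convex $\psi$, It\^o's formula and (ii) give
\[
E[\psi(x_\cT)]\le\int\psi h_0+\tfrac12\int\psi''w=\int\psi h .
\]
Since $h$ puts no mass on $\partial J$, it follows that $x_\cT\in J$ a.s. On $\{\varsigma(\cT)<\infty\}$, both $\log\zeta$ and $n$ would converge, so the process would stay in a compact set, which is impossible. Thus $\varsigma(\cT)=\infty$. By (i), $\ell_*\to0$ and hence $\xi\to0$ as $t'\to\cT$.

Let $0\le\psi\in C_c^\infty(J)$ and $\psi_\kappa=\psi(x)\phi(\xi/\kappa)$. As $m$ is locally bounded, $\theta\ge c\xi$ for small $\xi$ on the support of $\psi$; here constants may depend on $h$ and $\psi$. For small $\kappa$, the terms of $(\cG-\cG_0)\psi_\kappa$ are $O(\varpi_*/\theta)$, so
\[
\cG\psi_\kappa\le m(x)\psi(x)\,|\phi'(\xi/\kappa)|/\kappa+C\big(1+\xi^{H-1}e^{-2Hn}\big)\1_{\{\xi\le2\kappa\}} .
\]
It\^o's formula and (ii) yield $E[\psi(x_\cT)]\le\int\psi\,mw+o(1)=\int\psi h+o(1)$ as $\kappa\to0$. The law of $x_\cT$ is therefore dominated by $h$. Both have mass one, so they are equal.
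\end{proof}

\subsection{Proof of Proposition~\ref{pr:land}}

All expectations are conditional on $\Omega_0$.

\step{1} We define the control. For $t\ge t_1$, put $x=e^{-j}S$ and
\[
dt'=x^2\sigma^2dt,\qquad d\beta=x\sigma\,dW,\qquad d\beta'=x\sigma\,d\tZ,
\]
and let $(\xi,n)$ follow~\eqref{eq:ideal} from $(\xi_0,n_0)$. For any control, $\beta$ and $\beta'$ are Brownian motions with correlation $\rho$ in the clock $t'$, possibly stopped. Hence $(x,\xi,n)$ is a time change of the diffusion in Lemma~\ref{le:ideal}. Our task is to make $t=T$ correspond to $t'=\cT$.

Let $r=\log(T/\tau)$ and
\[
\Theta_t=\int_t^Te^{2N_t(v)}\,dv,\qquad a=\frac{\tau e^{2N_t}}{\Theta_t},\qquad\Delta=2N_t(T)-\log\frac{\Theta_t}\tau .
\]
By~\eqref{eq:N}, $a\asymp1$ and $|a-1|+|\Delta|\le C\tau^\gamma$. Fix a constant $C_5\ge1+\sup|\Delta|$ and a smooth function $\chi:\R\to[0,1]$ equal to $1$ on $[-C_5,\infty)$ and to $0$ on $(-\infty,-C_5-1]$. Define
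\begin{gather*}
L=2y+\log\Theta-\log(\theta/x^2),\qquad D^0=\log(\hat\tau/\tau),\qquad D=D^0+\chi(D^0)\Delta,\\
\Gamma=2\log\ell_*-2n-\log\tau,\qquad 2\,dy=u\,dr,
\end{gather*}
with $u$ as in~\eqref{eq:feedback}. The resulting equation for $(x,\xi,n,y)$ is locally Lipschitz and has a unique solution up to $T$ or an explosion time.

\step{2} We verify the hypotheses of Lemma~\ref{le:feedback}. Let $d\hat Z=d\tZ/\sqrt\tau$, a Brownian motion in the clock $r$. Then
\[
d\varsigma=a\lambda\,dr,\qquad d\hat\beta'=\sqrt{a\lambda}\,d\hat Z .
\]
It\^o's formula, the stochastic Fubini theorem and~\eqref{eq:N} give
\begin{equation}\label{eq:true}
\begin{aligned}
d\log\Theta&=\big(-a+O(\tau^s)\big)\,dr+\eta_1\tau^H\big(1+O(\tau^\gamma)\big)\,(d\hat Z+\sqrt\tau\mu_t\,dr),\\
dN_t(T)&=\eta\tau^H\,(d\hat Z+\sqrt\tau\mu_t\,dr).
\end{aligned}
\end{equation}
Combine this with~\eqref{eq:intrinsic} and collect the terms containing $\mu_t$ in $\mu_1,\mu_2$. We obtain \eqref{eq:dyn} and (F1), with $\bar\mu\le C\tau^{H+1/2}|\mu_t|$. If $D$ is sufficiently negative, then $D=D^0$, which has drift $1+O(\lambda)$ and variance rate $O(\lambda)$; this is (F2). Condition (F3) follows from Lemma~\ref{le:ideal}\,(i). The constant $C_0$ does not depend on $h,A,B$. We fix $A$ and $B$ by Lemma~\ref{le:feedback} with $p=s$ and $p'=(1+s)/2$.

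\step{3} We show that the noises in~\eqref{eq:intrinsic} and~\eqref{eq:true} cancel to leading order, namely that
\begin{equation}\label{eq:defect}
\fd\le C\big(\mathsf e+\tau^{H+\gamma}+\tau^\gamma(|L|+|D|)\big)\qquad\text{if }(L,D)\in\cK .
\end{equation}
On $\cK$ we have $\lambda\asymp1$, $\hat\tau\asymp\tau$ and $\fd\le C$. We may therefore assume $\hat\tau\le\delta$, and also $\xi\le1$, since otherwise $\mathsf e=1$. Then
\[
\varpi\sqrt{a\lambda}=\tau^He^{HD^0}\sqrt{a\lambda}=\tau^H\big(1+O(|L|+|D|+\tau^\gamma)\big).
\]
If $D^0>-C_5$, then $D=\log(\theta/x^2)-\log\Theta+2(N_t(T)-n)$. Thus the diffusion coefficients of both $L$ and $D$ are $O(|\varpi\sqrt{a\lambda}-\tau^H|+\tau^{H+\gamma}+\mathsf e)$, while $\delta_1$ and $\delta_2$ are $O(\mathsf e+\tau^{2H})$. As $\gamma\le H$, this gives~\eqref{eq:defect}. If $D^0\le-C_5$, then $|D|\ge1$, and the bound $\fd\le C(\mathsf e+\tau^\gamma)$, which uses no cancellation, suffices.

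\step{4} We integrate~\eqref{eq:lyap}. The term $C\tau^{2\gamma}(L^2+D^2)\1_\cK$ arising from~\eqref{eq:defect} is absorbed by the negative term when $\tau$ is small, and it is bounded otherwise. Next, $\int\tau^{-s}\tau^{2H+2\gamma}dr\le C$ and $\int\tau^{-s}\bar\mu^2dr\le C\int\mu_t^2dt$. Finally, by Lemmas~\ref{le:ideal}\,(ii) and~\ref{le:square},
\begin{align*}
E\int\tau^{-s}\mathsf e^2\1_\cK\,dr&\le C\,E\int_0^\cT\hat\tau^{-s}\mathsf e^2\,\frac{dt'}\theta\\
&\le C\int e^{2sn}\pi(n)\,dn\iint\ell^{-2-2s}\mathsf e^2e^{-\xi}w\,d\xi\,dx\le CM^{-2}[\sqrt h]_s^2\le C .
\end{align*}
Applying It\^o's formula to $e^{sr}V$ and localizing, we obtain
\begin{equation}\label{eq:final}
E\int\tau^{-s}\big(u^2+(\lambda-1)^2\big)\,dr\le C\,E\Big[1+V_{t_1}+\int_0^T\mu_t^2\,dt\Big].
\end{equation}

\step{5} We bound $V_{t_1}$. If $x$ is in the support of $h_0$ and $l\le\varrho/4$, then $w\ge\varrho/2$ on $I(x,l)$, so $m(I(x,l))\le2\varrho^{-1}\int_{I(x,l)}h$. Consequently, at time $t_1$ we have $\ell\ge\varrho(\xi_0\wedge1)/4$. Moreover, the probability that $\ell\le l$ is at most
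\[
l\int m(I(x,l))\,h_0(x)\,dx\le Cl^2/\varrho^2 .
\]
Since $p'<1$, the latter bound yields
\[
E[e^{p'D^-}]\le1+C\,E[\ell^{-2p'}]\,E[e^{2p'n_0}]\le1+C\varrho^{-2p'}M^{-2p'/s}\le C .
\]
The lower bound on $\ell$ and~\eqref{eq:eps} yield, at time $t_1$,
\[
\lambda e^{BD^-}+L^2+D^2\le C\big(\Phi(y_{t_1}-\log\eps)+\log^2\eps+n_0^2\big).
\]
By~\eqref{eq:Vbound}, $E[V_{t_1}]\le CE[\Phi(y_{t_1}-\log\eps)]+C\log^2M$.

As $\tau^{1-s}\dot y^2dt=\frac14\tau^{-s}u^2dr$, \eqref{eq:final} gives the asserted bound on the cost. The integral in~\eqref{eq:final} is a.s.\ finite; if $V_{t_1}$ is not integrable, this follows by restricting the argument to $\{V_{t_1}\le k\}$. Hence $y$ and $\varsigma=\int a\lambda\,dr$ remain bounded on bounded $r$-intervals. By Lemma~\ref{le:ideal}\,(iii), there is no explosion before $T$. Furthermore, $\int(\lambda-1)^2dr<\infty$ forces $\varsigma\to\infty$ as $t\to T$. Thus $t=T$ corresponds to $t'=\cT$, and $e^{-j}S_T=x_\cT$ has density $h$.\qed

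\section{The Transition at \texorpdfstring{$H=1/4$}{H=1/4}}\label{se:trans}

\begin{proof}[Proof of Theorem~\ref{th:transition}]
The classes $\cC_s$ decrease in $s$, because $\|\cdot\|_s\le C\|\cdot\|_{s'}$ for $s<s'$. We write $[g]_{s,I}$ for the seminorm computed on an interval $I$.

(i) For $s>1/2$, the oscillation of $g$ on $I$ is at most $C|I|^{s-1/2}[g]_{s,I}$. Summing over dyadic intervals and using the Cauchy--Schwarz inequality,
\[
\int g^2-\cL_j(g^2)\le C2^{-js}\|g\|_{L^2}[g]_s .
\]
If $f\in\cC_s$, apply this to the minorants $g_k$ of Lemma~\ref{le:minorant}, with $k=\lceil cj\rceil$ and $c$ small. It follows that $\sum_jj(1-\cL_j(f))<\infty$.

Conversely, let $\underline f_k\le f$ be the step function with integral $\cL_k(f)$, and set
\[
g_k(x)=\underline f_k(x)^{1/2}\,\min\big(1,4^k\operatorname{dist}(x,2^{-k}\mathbb Z)\big).
\]
Then $\|g_k\|_s\le C(\|g_k\|_{L^2}+\|g_k'\|_{L^2})\le C4^k$ and $\int g_k^2\ge\cL_k(f)-2^{1-k}$, so Lemma~\ref{le:minorant} applies.

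(iii) If $d<1-2s$, then $s<1/2$ and $[\1_I]_s^2=C|I|^{1-2s}$ for intervals $I$. As $[\1_A]_s^2$ is subadditive in $A$,
\[
[\1_{A_d}]_s^2\le C+C\sum_n2^n2^{-n(1-2s)/d}<\infty .
\]

Let $d>1-2s$. Decreasing $s$ if necessary, we may assume $s<1/2$. We claim that any $g$ with $\|g\|_s<\infty$ that vanishes off $A_d$ is zero. Let $I\subset[0,1]$ be a dyadic interval of length $2^{-n}$, with $n\ge n_d$. Join $I$ to the removed interval at its left end by a nested chain of intervals, halving the length at each step except the last. The averages of $g$ over consecutive intervals of length about $l$ differ by at most $Cl^{s-1/2}[g]_{s,I}$. Hence the squared average of $g$ over $I$ is at most $C2^{n(1-2s)/d}[g]_{s,I}^2$. By Poincar\'e's inequality and summation over $I$,
\[
\int g^2\le C\big(2^{-n}2^{n(1-2s)/d}+4^{-ns}\big)[g]_s^2\to0\qquad\text{as }n\to\infty,
\]
which proves the claim. Now let $f=(1-p)f_0+p\1_{A_d}/|A_d|$, where $f_0$ is Gaussian and $0<p\le1$. If $g^2\le f$ and $\|g\|_s<\infty$, the claim applies to $(|g|-\sqrt{(1-p)f_0})^+$. Thus $\int g^2\le1-p$, and $f\notin\cC_s$ by Lemma~\ref{le:minorant}.

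(ii) For $s\le1/2$, points have zero capacity with respect to $\|\cdot\|_s$; see \cite[Section~5.1]{AH}. Enumerate the rationals and choose $u_n\ge0$ with $\|u_n\|_s\le\kappa2^{-n}$ and $u_n\ge\sup\varphi$ near the $n$th rational. For small $\kappa$, the function $g=(\varphi-\sum u_n)^+$ is nonzero, has finite norm and vanishes on a dense open set. Normalizing $g^2$ gives the required density. All its lower Riemann sums vanish, so by~(i) it belongs to no $\cC_{s'}$ with $s'>1/2$. For $s<s'\le1/2$, the strict inclusion follows from~(iii) with $1-2s'<d<1-2s$.
\end{proof}

\end{document}
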